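\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Rare trees limit iterative sphere packing in Hamming space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ramezanpour and Zecchina proposed to pack hard spheres in Hamming space by adding one coordinate at a time, each chosen to separate as many touching spheres as possible. We ask whether this algorithm reaches the Gilbert--Varshamov (GV) rate, which is also the rate predicted by the cavity method. If the coordinates are found by annealing for a fixed time with randomly timed updates, we prove that the rate is at most one half of the GV rate at every relative diameter $0<\delta<1/2$. We then allow $o(n)$ updates per sphere in dimension $n$, followed by a local search that flips up to $j$ spheres at once, and precede the run by a linear number of random coordinates. The rate is still strictly below GV at every $\delta$. For $\delta$ close enough to $1/2$ and a suitable number of random coordinates, it is exactly the fraction $1-1/(2j^2+6j+2)$ of the GV rate, which is $9/10$ for single flips. The loss is caused by rare trees of touching spheres. Finally, whatever optimization method is used, a run that is crystalline at every even diameter can reach the GV rate only if the GV bound is not tight.
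\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

A packing of hard spheres of diameter $d$ in the Hamming space $\{0,1\}^n$ is a set of $N$ points at mutual distances at least $d$. In coding theory it is a binary error-correcting code, and its quality at relative diameter $\delta=d/n$ is measured by the rate $n^{-1}\log_2N$. The best known asymptotic rate is that of Gilbert and Varshamov (GV) \cite{G,V}. Their bound on $N$ has been improved by a factor of order $n$ \cite{JV}, recently also for linear codes \cite{YZ,Sa}, but the exponent has not changed. Calculations in statistical physics lead to the same exponent \cite{PZ,RZ,RM}, and Ramezanpour and Zecchina \cite{RZ} expect it to be the true maximum.

Reference \cite{RZ} also contains an iterative construction. One keeps the number of spheres fixed and appends coordinates to them. Each new coordinate minimizes the number of touching pairs that remain in contact, and the minimization is done by simulated annealing. When no contact is left, the diameter has grown by one. The procedure is optimal in an ultrametric space. In small Hamming spaces it was found to give crystalline packings, with all spheres in one sublattice at even diameters.

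We know of no asymptotic analysis of this algorithm, but two results suggest what its range might be. Coordinates chosen at random give half the GV rate \cite{BF}. Coordinates chosen greedily with a cost function that involves all the distances give the full GV rate \cite{PR}. The algorithm of Ref.~\cite{RZ} lies between the two, since it looks only at the contacts.

Here we prove lower bounds on the dimension that it needs. The diameter grows only when \emph{every} contact has been removed, so the slowest cluster of spheres sets the pace for the whole system. The relevant clusters are trees on which a local search can be trapped several times in a row. They contain an exponentially small fraction of the spheres, like the rare regions of disordered magnets \cite{Gr}, and they appear at the usual thresholds for trees in a random graph \cite{ER}.

Annealing for a fixed time gives at most half the GV rate. Adding a local search on up to $j$ spheres still leaves a gap at every $\delta$, if the run begins with an arbitrarily small linear number of random coordinates (Theorem~\ref{t:upper}). For $\delta$ close to $1/2$ and a suitable longer random beginning, our bound is attained. The rate is then exactly $9/10$, $21/22$ and $37/38$ of the GV rate for $j=1,2,3$ (Theorem~\ref{t:exact}). Crystalline runs face a different obstacle, which does not depend on the optimization method. If the GV bound is tight, they miss it by an exponential factor (Theorem~\ref{t:crystal}).

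The paper is organized as follows. Section~\ref{s:def} defines the algorithm and the optimization methods that we allow. Section~\ref{s:trees} finds the smallest trees that trap a local search. The upper bound on the rate is derived in Sec.~\ref{s:upper} and the exact rate in Sec.~\ref{s:exact}. Crystalline packings are treated in Sec.~\ref{s:crystal}, and Sec.~\ref{s:concl} lists what remains open. The two appendixes contain the probability estimates.

\section{Definitions and known results}\label{s:def}

Let $N_{max}(n,d)$ be the size of the largest packing and let $H$ be the binary entropy in bits. The GV rate is $R^{GV}(\delta)=1-H(\delta)$. For $0\le y\le x/2$ put
\begin{equation}
\psi(x,y)=x\,[1-H(y/x)].
\end{equation}
If $Y_n$ counts the heads in $n$ fair coin tosses, then for $t\le n/2$
\begin{equation}\label{e:binom}
\mathrm{Prob}(Y_n\le t)\le 2^{-\psi(n,t)},\qquad
\mathrm{Prob}(Y_n=t)\ge \frac{2^{-\psi(n,t)}}{n+1},
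\end{equation}
where $t$ is an integer in the second bound. We also use Hoeffding's inequality \cite{Ho}. A sum of $n$ independent variables in $[0,1]$ deviates from its mean by $h$ or more in a given direction with probability at most $e^{-2h^2/n}$.

\subsubsection{The algorithm}

There are $N=2^k$ spheres, which start on all the points of $\{0,1\}^k$. We call these points their \emph{labels}. In dimension $n$ let $d(n)$ be the minimum distance. The \emph{conflict graph} $\mathcal G_n$ joins the pairs at distance exactly $d(n)$.

A \emph{generation} appends a coordinate, which we write as a sign $s_u=\pm1$ for each sphere $u$. An edge is \emph{cut} if its two signs differ, and the energy is the number of uncut edges. If the energy is zero, then $d(n+1)=d(n)+1$. Otherwise $d(n+1)=d(n)$, and $\mathcal G_{n+1}$ consists of the uncut edges.

The rate in dimension $n$ is $k/n$. We let $k\to\infty$ with $n/k$ bounded, and write w.h.p.\ for ``with probability tending to one.'' In this regime $d(n)\le n/2$, because the mean distance is at most $nN/[2(N-1)]$.

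The run has a \emph{burn-in} $x_0>1$ if the coordinates $k+1,\dots,n_0$, with $n_0=\lceil x_0k\rceil$, are independent fair signs and the optimization starts afterwards. We then regard $\mathcal G_n$ as empty for $n<n_0$. The algorithm of Ref.~\cite{RZ} has no burn-in.

\subsubsection{The solver}

In each generation the solver draws independent fair signs $\xi_u$. It also marks each sphere as \emph{idle} with probability $p$, independently. It obtains $s$ by flipping some of the $\xi_u$. During a burn-in $s=\xi$.

Except in Sec.~\ref{s:crystal}, we assume that spheres without conflicts are not flipped. We also assume that the set of flipped spheres depends only on the earlier coordinates, the marks, private random numbers, and the products $\xi_u\xi_w$ on the edges of the conflict graph. Given these data, the overall signs of the connected components are independent and fair. We call this \emph{sign symmetry}.

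An assignment is \emph{$j$-stable} if its energy cannot be lowered by flipping at most $j$ spheres. Every assignment is $0$-stable. We consider two classes of solvers.
\begin{itemize}
\item A solver is \emph{lazy} if $p>0$ is independent of $k$ and idle spheres are never flipped.
\item A solver is \emph{$j$-local} if $\ln(1/p)=o(k)$ and it leaves untouched every component in which all spheres are idle and $\xi$ is $j$-stable.
\end{itemize}
A lazy solver is $0$-local.

The main example is Metropolis or heat-bath annealing from a random configuration, with any temperature schedule. Each sphere is updated at the times of a Poisson clock of rate one, for a total time $\tau$. It is idle if its clock never rings, so $p=e^{-\tau}$. Updates of spheres without conflicts can be omitted, since they do not change the law of $s$. For fixed $\tau$ this solver is lazy.

Now let $\tau=o(k)$ and add a final q"uench, which flips at most $j$ spheres of one component whenever this lowers the energy. The resulting solver is $j$-local and its output is $j$-stable. Plain local search is the case $\tau=0$.

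\section{Local minima on trees}\label{s:trees}

Fix $j\ge0$ and let $T_1$ be a single edge. Form $T_{r+1}$ from $T_r$ by attaching $\deg(u)+j-1$ new leaves to each vertex $u$. The number $L_r$ of vertices of $T_r$ satisfies
\begin{equation}\label{e:L}
L_1=2,\qquad L_{r+1}=(j+2)L_r-2,\qquad L_3=2j^2+6j+2.
\end{equation}
For $j=1$ the sizes are $2,4,10,28,\dots$. For $j=0$ every $T_r$ is a single edge.

\begin{lemma}\label{l:trees}
(a) The assignment on $T_{r+1}$ that is $+1$ on $T_r$ and $-1$ on the new leaves is $j$-stable. Its uncut edges form $T_r$.

(b) Let $j\ge1$. If the uncut edges of a $j$-stable assignment on a forest have a component with $v\ge2$ vertices, then the forest has a component with at least $(j+2)v-2$ vertices.

(c) A $1$-stable assignment on a tree with at least one edge has more cut edges than uncut edges.
\end{lemma}

\begin{proof}
(a) We may take $j\ge1$. Flip a set of at most $j$ vertices, and let $S$ be its part in $T_r$. If $S$ is empty, no edge is newly cut. Otherwise at most $\sum_{u\in S}\deg(u)$ edges are newly cut, with degrees taken in $T_r$. At most $j-1$ leaves are flipped, so the number of newly uncut edges is at least
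\[
\sum_{u\in S}[\deg(u)+j-1]-(j-1)\ge\sum_{u\in S}\deg(u).
\]

(b) Let $u$ have degree $\Delta$ in the uncut component. Its other edges, say $b$ of them, are cut. They lead to branches that are disjoint from the component, from each other, and from the branches at its other vertices. Stability under flipping $u$ gives $b\ge\Delta$.

Flipping $u$ together with $b-\Delta+1$ entire branches cuts $\Delta$ edges and uncuts $\Delta-1$. These branches must therefore contain at least $j$ vertices, and all $b$ branches contain at least $j+\Delta-1$. Summing over $u$ gives at least $v+2(v-1)+(j-1)v$ vertices.

(c) At every vertex the cut edges are at least as many as the uncut ones, and at a leaf they are strictly more. Sum over the vertices.
\end{proof}

Thus a component $T_r$ can hold the diameter fixed for $r$ generations. For $j\ge1$, no smaller tree can do so against a solver with $j$-stable output.

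\section{Rare trees: an upper bound on the rate}\label{s:upper}

For $x>c>0$ let $\beta_c(x)\in(0,x/2)$ solve $\psi(x,\beta_c(x))=c$. A packing with $d=k\beta_c(n/k)$ has rate $R^{GV}(\delta)/c$. The ratio $\delta=\beta_c(x)/x$ increases with $x$ from $0$ to $1/2$. We have
\begin{equation}\label{e:slope}
\partial_x\psi=\log_2[2(1-\delta)],\qquad
\partial_y\psi=-\log_2\frac{1-\delta}{\delta},\qquad
\beta_c'=-\frac{\partial_x\psi}{\partial_y\psi}.
\end{equation}
Hence $\beta_c'\ge1/r$ exactly when $2^r\delta(1-\delta)^{r-1}\ge1$. This never holds for $r=2$, so $\beta_c'<1/2$. For $r\ge3$ it holds exactly when $\delta\ge\delta_r$, where $\delta_r$ is the unique solution of
\begin{equation}
2^r\delta_r(1-\delta_r)^{r-1}=1,\qquad 0<\delta_r<1/r .
\end{equation}
For example, $\delta_3=(3-\sqrt5)/4\simeq0.191$.

Among random points, the expected number of copies of $T_r$ with edges of length $d$ is roughly $N^{L_r}2^{-(L_r-1)\psi(n,d)}$. This is large when $\psi(n,d)/k$ is less than
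\begin{equation}
c_r=\frac{L_r}{L_r-1}.
\end{equation}
So beyond the curve $\beta_{c_r}$ we expect each unit of diameter to cost $r$ generations. For $\delta>\delta_r$ this is too slow to keep up with the curve.

To state the result, let $\mathrm{KL}(\delta\|\delta')$ be the binary relative entropy in bits, and put
\begin{equation}\label{e:Rjr}
R_{j,r}(\delta)=\max\left\{\left(1-\frac1{L_r}\right)R^{GV}(\delta),\ \ R^{GV}(\delta)-\mathrm{KL}(\delta\|\delta_r)\right\}.
\end{equation}

\begin{theorem}\label{t:upper}
(a) Fix $j\ge0$, $r\ge3$, $\delta_r<\delta<1/2$ and $R>R_{j,r}(\delta)$. For a $j$-local solver and any fixed burn-in $x_0>1$, w.h.p.\ $d(n)<\delta n$ for all $n_0\le n\le k/R$.

(b) Fix $0<\delta<1/2$ and $R>R^{GV}(\delta)/2$. For a lazy solver without burn-in, w.h.p.\ $d(n)<\delta n$ for all $k\le n\le k/R$.
\end{theorem}

Since $\delta_r\to0$, part (a) gives a gap below the GV rate at every $\delta$. The gap does not depend on the burn-in. For $j=1$ and $r=3$ the first term in Eq.~(\ref{e:Rjr}) is $\frac9{10}R^{GV}(\delta)$. It is the larger term for all $\delta\ge0.26$, by monotonicity and the values $\mathrm{KL}(0.26\|\delta_3)>0.020$ and $R^{GV}(0.26)<0.174$.

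The proof uses curves that the algorithm cannot cross. A continuous, piecewise smooth function $\beta$ on $[x_0,\infty)$ is a \emph{barrier} if it has two properties.
\begin{itemize}
\item[(B1)] The ratio $\beta(x)/x$ is nondecreasing and lies in $(0,1/2)$.
\item[(B2)] Every point has a neighborhood on which, for some $r\ge1$, we have $1<\psi(x,\beta(x))<c_r$ and $\beta'\ge1/r$.
\end{itemize}

\begin{lemma}\label{l:barrier}
Consider either a $j$-local solver with burn-in $x_0>1$, or a lazy solver without burn-in. In the second case put $j=0$, $x_0=1+1/[2\log_2(2/p^2)]$ and $n_0=\lceil x_0k\rceil$. For any barrier $\beta$ and any fixed $x_1>x_0$, w.h.p.
\[
d(n)\le k\beta(n/k)\qquad\text{for all } n_0\le n\le x_1k .
\]
In the second case also $d(n_0)=1$ w.h.p.
\end{lemma}

The lemma is proved in Appendix~\ref{a:barrier}.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Choose $c\in(1,c_r)$ so close to $c_r$ that $R>R^{GV}(\delta)/c$. Put $c_*=(1+x_0)/2$, and choose $r'\ge r$ with $\delta_{r'}\le\beta_{c_*}(x_0)/x_0$. Finally choose $1<c'<\min\{c,c_*,c_{r'}\}$.

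Define a curve $\beta$ on $x>c'$ in three pieces. It follows $\beta_{c'}$ until $\beta(x)/x=\delta_r$. It continues along the tangent line, of slope $1/r$, until it meets $\beta_c$. After that it follows $\beta_c$.

Along the line $\beta(x)/x$ increases and stays in $[\delta_r,1/r)$. By Eq.~(\ref{e:slope}), $\psi$ increases along the line, and it does so without bound. The meeting point therefore exists, and $c'\le\psi\le c$ on the whole curve.

The restriction of $\beta$ to $[x_0,\infty)$ is a barrier. Indeed, (B1) is clear. On the first piece the ratio is at least $\delta_{r'}$ for $x\ge x_0$, so (B2) holds with $r'$ there and at the first junction. Elsewhere it holds with $r$.

Let $x^*$ be the point where $\beta(x^*)/x^*=\delta$. As $\delta>\delta_r$, it lies on the second or third piece. On the third piece $1/x^*=R^{GV}(\delta)/c$. Since $\psi$ is homogeneous of degree one, the equation of the tangent line gives, on the second piece,
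\[
\frac{c'}{x^*}=1+\delta\log_2\delta_r+(1-\delta)\log_2(1-\delta_r)=R^{GV}(\delta)-\mathrm{KL}(\delta\|\delta_r).
\]
In both cases $1/x^*<R$. Thus $\beta(x)/x<\delta$ for $x\le1/R$, and Lemma~\ref{l:barrier} proves (a).

For (b) take $j=0$, so that $L_r=2$. Take $r$ so large that $\delta_r<\delta$ and $\mathrm{KL}(\delta\|\delta_r)\ge R^{GV}(\delta)/2$. The same argument covers $n\ge n_0$, and w.h.p.\ $d(n)=1$ for $k\le n\le n_0$.
\end{proof}

\section{Large diameters: the exact rate}\label{s:exact}

When $\delta$ is close to $1/2$, the trees are the only obstacle.

\begin{theorem}\label{t:exact}
For every $j\ge1$ there is a constant $X_j$ with the following property. Take a $j$-local solver with $j$-stable output, a fixed burn-in $x_0\ge X_j$, and a fixed $x>2x_0$. In dimension $n=\lceil xk\rceil$, the relative diameter $d(n)/n$ converges in probability to the solution $\delta<1/2$ of
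\begin{equation}\label{e:law}
\frac1x=\left(1-\frac1{2j^2+6j+2}\right)R^{GV}(\delta).
\end{equation}
\end{theorem}

The difficulty is that earlier generations have correlated the spheres. A cluster could be kept near contact by the solver itself, and so be more common than it is among random points. To control this we follow the \emph{history graph} $\mathcal H_n=\bigcup_{n_0\le\ell\le n}\mathcal G_\ell$.

\begin{lemma}\label{l:forest}
Take a solver with $1$-stable output and a burn-in $x_0$. Fix $x_1>x_0$ and an integer $L\ge2$.

(a) Let $(L+1)/L<c\le2$ and $x_0\ge X(L,c)$, a sufficiently large constant. W.h.p.\ the following holds for all $n_0\le n\le x_1k$. If $d(\ell)\le k\beta_c(\ell/k)$ for all $n_0\le\ell\le n$, then $\mathcal H_n$ is a forest whose components have at most $L$ vertices.

(b) Let $L/(L-1)<c<x_0$. W.h.p.\ there is no $n_0\le n\le x_1k$ such that $d(n)\le k\beta_c(n/k)$ and some component of $\mathcal H_n$ is a tree on $L$ vertices with all its edges in $\mathcal G_n$.
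\end{lemma}

The lemma is proved in Appendix~\ref{a:forest}. We will also use the function
\begin{equation}\label{e:I}
I(z)=\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)},\qquad
(\ln2)\,\psi\!\left(n,\frac{n-q}{2}\right)=nI(q/n).
\end{equation}
For $0\le z\le1$ it satisfies $z^2/2\le I(z)\le(1+z^2)z^2/2$ and $I(z/2)\le I(z)/4$.

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Put $L=L_3$ and take $X_j\ge4$. We have $c_3\le10/9$ and $R^{GV}(\delta_3)>0.29$, so $\beta_c(x_0)/x_0\ge\delta_3$ for all $1<c<c_3$. Each such $\beta_c$ is therefore a barrier, with $r=3$. By Lemma~\ref{l:barrier}, w.h.p.\ $d(n)\le k\beta_c(n/k)$ from $n_0$ up to any fixed multiple of $k$. Letting $c\uparrow c_3$ gives the upper bound on $d(n)$.

For the lower bound, fix one value $c\in((L+1)/L,c_3)$ and take $X_j\ge X(L,c)$. By Lemma~\ref{l:forest}(a), w.h.p.\ the history graph is a forest with components of at most $L$ vertices throughout the run.

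Suppose that $d(n+2)=d(n)$. Applying Lemma~\ref{l:trees}(b) twice shows that $\mathcal G_n$ has a component with at least $L$ vertices. This must be an entire component of $\mathcal H_n$. Fix any $c''\in(c_3,2)$ and put
\[
q(n)=n-2d(n),\qquad a(n)=n-2k\beta_{c''}(n/k).
\]
Lemma~\ref{l:forest}(b) now shows that, w.h.p., $q(n)\ge a(n)$ implies $d(n+2)>d(n)$, and hence $q(n+2)\le q(n)$. One generation raises $q$ by at most one, and $a$ is increasing because $\beta_{c''}'<1/2$. By induction,
\begin{equation}\label{e:q}
q(n)\le\max\{q(n_0),a(n)\}+3 .
\end{equation}

After the burn-in, the expected number of pairs within distance $t$ is at most $N^22^{-\psi(n_0,t)}$. Hence w.h.p.\ $\psi(n_0,d(n_0))\le2c''k$, and
\[
2n_0\,I\!\left(\frac{q(n_0)}{2n_0}\right)\le\frac{n_0}{2}\,I\!\left(\frac{q(n_0)}{n_0}\right)\le c''k\ln2 .
\]
This says that $q(n_0)\le a(2n_0)$. By Eq.~(\ref{e:q}), $d(n)\ge k\beta_{c''}(n/k)-2$ for $n\ge2n_0$. Letting $c''\downarrow c_3$ gives $d(n)/k\to\beta_{c_3}(x)$, which is Eq.~(\ref{e:law}).
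\end{proof}

\subsubsection{Exact ground states}

The same lemma shows that the loss comes from the local minima and not from the burn-in.

\begin{proposition}
Fix $1/2<\kappa<1$ and a burn-in $x_0$ that is sufficiently large in terms of $\kappa$. If the solver returns exact ground states, then w.h.p.\ $k/n>\kappa R^{GV}(d(n)/n)$ for some $n_0\le n\le2n_0$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:forest}(a) with $c=1/\kappa$ and $L>1/(c-1)$. Suppose that $d(n)\le k\beta_c(n/k)$ on the whole interval. Then every conflict graph is a forest, and one generation cuts all its edges. So $d(2n_0)\ge n_0>k\beta_c(2n_0/k)$, a contradiction.
\end{proof}

\section{Crystalline packings}\label{s:crystal}

When $d(n)$ is odd, appending the parity of each sphere cuts every conflict. This is the behavior observed in Ref.~\cite{RZ}. We call a run \emph{crystalline} if, whenever an even diameter is reached for the first time, all the spheres have the same parity. In this section the run has no burn-in and the solver is arbitrary. In particular it may return exact ground states.

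\begin{theorem}\label{t:crystal}
Fix $0<\delta<1/2$ and put $g(\delta)=\delta(1-2\delta)^{10/\delta}/32$. If $n$ is large enough and a crystalline run has diameter at least $d=\lceil\delta n\rceil$ in dimension $n$, then
\begin{equation}
\frac1n\log_2N_{max}(n,d)\ge\min\left\{\frac kn,\ R^{GV}(\delta)\right\}+g(\delta).
\end{equation}
In particular, if the GV bound is asymptotically tight at $\delta$, then $k/n\le R^{GV}(\delta)-g(\delta)+o(1)$.
\end{theorem}

The reason is that a crystalline run satisfies a linear number of short parity checks. As Gallager observed \cite{Ga}, short checks have a biased response to noise. Here the bias leaves room for exponentially many translates of the packing.

\begin{proof}
The dimensions at which the diameters $2,4,6,\dots$ are first reached delimit $\lfloor d/2\rfloor$ disjoint blocks of coordinates. On each block all the spheres have the same parity. For large $n$, at least half of these blocks have length at most $5/\delta$. Keep these blocks and let $b\ge\delta n/4-1$ be their number. Put
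\[
\theta=(1-2\delta)^{5/\delta},\qquad \epsilon=e^{-b\theta^2/8}.
\]

Call a vector \emph{balanced} if it has odd weight on at least $b(1/2-\theta/4)$ of the kept blocks. By Hoeffding's inequality, a uniform vector is unbalanced with probability at most $\epsilon$.

Now let the bits be independent and equal to $1$ with probability $\delta$. Each kept block is odd with probability at most $1/2-\theta/2$, so the vector is balanced with probability at most $\epsilon$. Under this law each vector of weight less than $d$ has probability at least $2^{-nH(\delta)}$. Thus at most $\epsilon2^{nH(\delta)}$ vectors of weight less than $d$ are balanced.

Let $C$ be a subset of the packing of size $\min\{N,\lfloor2^{nR^{GV}(\delta)}\rfloor\}$. Take $M=\lfloor1/(4\epsilon)\rfloor$ independent uniform translates $C+a_i$, with addition modulo two. A point $u+a_i$ is at distance less than $d$ from $C+a_l$ only if
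\[
a_i+a_l=u+w+e
\]
for some $w\in C$ and some $e$ of weight less than $d$. Since $u+w$ is even on every block, either $a_i+a_l$ is unbalanced or $e$ is balanced. For $l\ne i$ the probability is therefore at most
\[
\epsilon+|C|\,\epsilon\,2^{nH(\delta)-n}\le2\epsilon .
\]

Delete every point that is at distance less than $d$ from another translate. Each point survives with probability at least $1/2$, so $N_{max}(n,d)\ge M|C|/2$. Finally, $\log_2M\ge n\,g(\delta)/\ln2-O(1)$.
\end{proof}

\section{Conclusion}\label{s:concl}

For the solvers considered here, the iterative algorithm falls short of the cavity prediction by an exponential factor. Annealing for a fixed time gives at most half the GV rate. With a burn-in and a local search the rate is below GV at every relative diameter. For $\delta$ near $1/2$ and a suitable burn-in, it is fixed exactly by the size of the smallest tree that survives two generations.

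Several cases remain open. For $j\ge1$ our proof needs the burn-in, because the first conflict graphs of the original algorithm are dense. We do not treat annealing times of order $n$ or longer. We have not determined the rate at intermediate $\delta$, where clusters with cycles may matter. For exact ground states our only upper bound is Theorem~\ref{t:crystal}, which requires crystallinity and gives a gap below GV only if the GV bound is tight.

\appendix

\section{Proof of the barrier lemma}\label{a:barrier}

Write $B(n)=k\beta(n/k)$. By compactness there are constants $\gamma>0$ and $\bar r$ such that each $x\in[x_0,x_1]$ has an $r\le\bar r$ with
\begin{equation}\label{e:adm}
1+\gamma\le\psi(x,\beta(x))\le c_r-\gamma,\qquad \beta'\ge1/r\ \text{ on }[x,x+\gamma].
\end{equation}
Put $\delta_0=\beta(x_0)/x_0$ and fix an integer $K\ge\max\{2\bar r+1,\,(3x_1+2)/\delta_0\}$. Then choose $\eta>0$ sufficiently small, and put $m=\lceil\eta k\rceil$. Constants in $O(\cdot)$ do not depend on $\eta$.

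\subsection{The first generations}

We claim that there is a set $\mathcal B$ of spheres, determined by the first $k+m$ coordinates, such that w.h.p.
\begin{equation}\label{e:start}
|\mathcal B|\le N/k^2,\quad\text{and no sphere outside $\mathcal B$ has a conflict in any dimension in $[k+m,n_0)$.}
\end{equation}
With a burn-in we take $\mathcal B$ empty.

For a lazy solver, $\mathcal G_k$ is the hypercube. In each generation, a given pair is idle and cut with probability $p^2/2$, and idle and uncut with probability $p^2/2$. Consider the $N/2$ edges of a perfect matching. Independently, each stays idle and uncut up to dimension $n_0$ with probability
\[
(p^2/2)^{n_0-k}\ge p^2/(2\sqrt N).
\]
So w.h.p.\ one of them does, and $d(n_0)=1$. The conflict graph can then only shrink until dimension $n_0$.

Let $\mathcal B$ consist of the endpoints of the hypercube edges not cut in the first $m$ generations. Its expected size is at most $kN(1-p^2/2)^m$, which proves the claim.

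From now on we condition on the first $k+m$ coordinates and assume $|\mathcal B|\le N/k^2$. For a pair $e$, let $o_e\in[0,m]$ be its distance in the coordinates $k+1,\dots,k+m$. Its \emph{free distance} $\hat D_e(\ell)$ is the distance between its labels, plus the number of disagreements of the signs $\xi$ in the coordinates $k+m+1,\dots,\ell$. If neither sphere is flipped in these coordinates, the true distance is $\hat D_e(\ell)+o_e$.

\subsection{Counting traps}

Fix $n_0\le n\le x_1k$ and take $r$ from Eq.~(\ref{e:adm}) at $x=n/k$. Put $L=L_r$, $t=\lfloor B(n)\rfloor$ and $n'=n-Km$. For small $\eta$ we have $n'>k+m$. A \emph{trap} for $n$ is a placement of the vertices of $T_r$ on spheres with the following properties.
\begin{itemize}
\item[(P1)] Every edge has $\hat D_e(n')=t-m$.
\item[(P2)] The labels are distinct. Every pair has $\hat D_e(\ell)>B(\ell)$ for $n_0\le\ell\le n'$. Every nonadjacent pair has $\hat D_e(n')>t$.
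\item[(P3)] On each edge, the signs $\xi$ disagree in the first $m-o_e$ of the coordinates $n'+1,\dots,n$, and agree in the others.
\item[(P4)] In coordinate $n+i$, for $1\le i<r$, all $L$ spheres are idle. The signs $\xi$ agree on the edges of $T_{r-i}$ and disagree on the other edges.
\end{itemize}
Let $Z$ be the number of traps and let $\mu$ be its mean.

Give the vertices independent uniform labels and independent signs. Because $T_r$ is a tree, the disagreements on its edges are independent fair bits in each of the $n'-m$ coordinates that enter $\hat D_e(n')$. Thus (P1) has probability $\pi^{L-1}$, where by Eq.~(\ref{e:binom})
\[
\pi=\mathrm{Prob}(Y_{n'-m}=t-m)=2^{-\psi(n,B(n))+O(\eta k)}.
\]

We next show that (P2) has probability $1-o(1)$ given (P1). Put $\delta=B(n)/n$ and $\delta'=(t-m)/(n'-m)$. For small $\eta$, the value $\delta'$ is bounded away from $0$ and $1/2$. Replace the fair bits by bits with mean $\delta'$. This does not change their law given (P1), and (P1) now has probability at least $(n+1)^{-L}$.

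Under the new law, a nonadjacent pair disagrees with probability at least $2\delta'(1-\delta')>\delta'$ in each coordinate. Also
\[
\delta'-\delta\ge\frac{\delta Km-m-1}{x_1k}\ge\frac{3m}{k},
\]
and (B1) gives $B(\ell)\le\delta\ell$ for $n_0\le\ell\le n$. So for every pair and every $n_0\le\ell\le n'$, the mean of $\hat D_e(\ell)$ exceeds $B(\ell)$ by at least
\[
(\delta'-\delta)(\ell-m)-\delta m\ge2m .
\]
For a nonadjacent pair the mean of $\hat D_e(n')$ is at least $2(1-\delta')(t-m)$, which exceeds $t+m$ for small $\eta$. The mean distance between two labels is at least $\delta'k$. By Hoeffding's inequality (P2) fails with exponentially small probability, and this remains true after conditioning on (P1).

Properties (P3) and (P4) are independent of (P1) and (P2). Whatever the $o_e$ are, their probability is $2^{-(L-1)(Km+r-1)}p^{L(r-1)}$. Equation~(\ref{e:adm}) gives, for small $\eta$,
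\begin{equation}
\mu\ge N^L2^{-(L-1)(c_r-\gamma)k-O(\eta k)}\ge2^{\gamma k/2},\qquad N\pi\le1 .
\end{equation}

Placements on disjoint sets of spheres are traps independently. Suppose that a second placement shares $v\ge1$ spheres with a given trap. Order its $L-v$ other vertices so that each is adjacent to a shared vertex or to an earlier one. Summed over its label, each of them contributes a factor of at most $N\pi\le1$ to the probability of (P1). The number of overlap patterns is bounded, so $\mathrm{Var}\,Z=O(\mu)$. Hence $Z\ge\mu/2$, except with exponentially small probability.

\subsection{Most traps are isolated}

The probability that a placement is a trap is unchanged when all its labels are translated. The expected number of traps meeting $\mathcal B$ is therefore at most $L\mu|\mathcal B|/N\le L\mu/k^2$.

Fix a placement, with set of spheres $U$. Let $\ell_U$ be the first dimension, from $k+m$ on, in which the conflict graph has an edge between $U$ and its complement. Call the placement \emph{spoiled} if $n_0\le\ell_U\le x_1k$ and $d(\ell_U)\le B(\ell_U)$.

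Condition on the marks in $U$ and on all the products $\xi_u\xi_w$ within $U$, in all coordinates. This decides whether the placement is a trap. It leaves one independent fair sign, common to $U$, in each coordinate. Up to coordinate $\ell_U$, the choice of flips in a coordinate does not depend on the common sign in that coordinate. So for $u\in U$ and $w\notin U$, the products $s_us_w$ in the coordinates $k+m+1,\dots,\ell_U$ are successive fair signs.

Ignore the coordinates $k+1,\dots,k+m$, which can only decrease a distance, and sum over the label of $w$. The conditional probability of being spoiled is at most
\begin{equation}
LN\sum_{n_0\le\ell\le x_1k}\mathrm{Prob}\big(Y_{\ell-m}\le B(\ell)\big)
\le LN2^m\sum_{n_0\le\ell\le x_1k}2^{-\psi(\ell,B(\ell))}
\le Lx_1k\,2^{m-\gamma k}.
\end{equation}
This is exponentially small for $\eta<\gamma$. Apply Markov's inequality and a union bound over the $O(k)$ values of $n$. W.h.p.\ every $n$ has a trap that avoids $\mathcal B$ and is not spoiled. Assume this event and Eq.~(\ref{e:start}).

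\subsection{The barrier is not crossed}

The trap for $n_0$ has edges of length $\lfloor B(n_0)\rfloor$ in dimension $n_0$, so $d(n_0)\le B(n_0)$. Suppose that $n^*\le x_1k$ is the first dimension after $n_0$ with $d(n^*)>B(n^*)$. Put $t=d(n^*-1)$, so that $d(n^*)=t+1$. Let $n$ be the first dimension from $n_0$ on with $d(n)=t$. Then
\[
t\le B(n)\le B(n^*)<t+1 .
\]
Thus $t=\lfloor B(n)\rfloor$, and Eq.~(\ref{e:adm}) gives $n^*-n<r$.

Take the trap for $n$. It is not spoiled and avoids $\mathcal B$, so it has no conflict with other spheres in the dimensions $[k+m,n^*)$. By induction it has no internal conflict in the dimensions $[k+m,n)$ either. Below $n_0$ this is Eq.~(\ref{e:start}). For $n_0\le\ell<n$ there are three cases.
\begin{itemize}
\item For $\ell\le n'$, use (P2).
\item For $n'<\ell\le n'+m$, all internal distances are at least $t-m$. This exceeds $B(\ell)$, since $B(n)-B(\ell)\ge(K-1)m/\bar r\ge m+1$.
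\item For $\ell>n'+m$, all internal distances are at least $t$, whereas $d(\ell)<t$.
\end{itemize}

In dimension $n$ the edges of the trap have length $t$ and its other pairs are farther apart. So it is a component $T_r$ of $\mathcal G_n$. By (P4), Lemma~\ref{l:trees}(a) and $j$-locality, the solver leaves it untouched. Inductively, $T_{r-i}$ remains in conflict at distance $t$ in dimension $n+i$, for $i\le n^*-n$. Hence $d(n^*)=t$, a contradiction. \qed

\section{The history graph}\label{a:forest}

We prove Lemma~\ref{l:forest}. Fix a tree $F$ on $v$ vertices and place it on independent uniform labels. The expected number of placements on distinct spheres with a given property is $N^v$ times the probability that the labels are distinct and the property holds.

For a pair $e=(u,w)$, let $\sigma_e(\ell)=s_us_w$ in coordinate $\ell$, with the label bits also written as signs. Its overlap is $Q_e(n)=\sum_{\ell\le n}\sigma_e(\ell)$, which equals $n$ minus twice its distance. Coordinate $\ell$ is \emph{forced} for $e$ if $e\in\mathcal G_{\ell-1}$, and \emph{free} otherwise.

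We reveal the label bits of $F$ one coordinate at a time, and then the generations. We stop after coordinate $k$ if two labels coincide. We stop after coordinate $n$ if $\mathcal G_n$ has an edge that touches $F$ but is not an edge of $F$. In every coordinate revealed before stopping, two facts hold.
\begin{itemize}
\item[(F1)] Given the past and the forced products, the free products on the edges of $F$ are independent fair signs. Indeed, contracting the forced edges leaves a tree on distinct components of the conflict graph, and sign symmetry applies.
\item[(F2)] If some edge of $F$ is forced, the forced products have sum at most $-1$. This is Lemma~\ref{l:trees}(c).
\end{itemize}

\subsection{Trees that are entirely in contact}

For part (b) take $v=L$. Fix $n$ and an integer $1\le t\le k\beta_c(n/k)$, and put $\lambda=t/(n-t)<1$. In each coordinate, a free edge multiplies the mean of $\lambda^{\text{total edge length}}$ by $(1+\lambda)/2$. By (F2), a set of $f$ forced edges multiplies it by at most $\lambda^{f/2}\le[(1+\lambda)/2]^f$.

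Hence the probability that we reveal $n$ coordinates and find all edges of length $t$ is at most
\[
\left[\lambda^{-t}\left(\frac{1+\lambda}2\right)^n\right]^{L-1}=2^{-(L-1)\psi(n,t)}\le2^{-(L-1)ck}.
\]
Since $(L-1)c>L$, a union bound over placements, trees, $n$ and $t$ proves (b).

\subsection{Large trees}

For part (a) put
\[
c'=\frac{c}{1+3/x_0},\qquad \alpha^2=2c'k\ln2 ,
\]
and take $x_0$ so large that
\begin{equation}\label{e:x0}
c'>\frac{L+1}{L},\qquad c'\left(1-\frac23\sqrt{3/x_0}\right)>1 .
\end{equation}
For $\ell\ge n_0$, the number $z=1-2k\beta_c(\ell/k)/\ell$ satisfies $\ell I(z)=ck\ln2$. The bounds on $I$ give first $z^2\le3/x_0$ and then $\ell z^2\ge\alpha^2$. So whenever $d(\ell)\le k\beta_c(\ell/k)$,
\begin{equation}\label{e:contact}
e\in\mathcal G_\ell\quad\Longrightarrow\quad Q_e(\ell)\ge\alpha\sqrt\ell .
\end{equation}

Suppose that (a) first fails in dimension $n$. Add the edges of $\mathcal G_n$ to $\mathcal H_{n-1}$ one at a time. The first edge that destroys the property does one of two things. It creates a tree $F$ with $L<v\le2L$ vertices, or it is an edge $e^*$ that closes a cycle in a tree $F$ with $3\le v\le L$ vertices. In both cases $F$ contains every earlier conflict that touches it, so all $n$ coordinates are revealed. Every edge of $F$ is in conflict in some dimension in $[n_0,n]$.

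Let $W_e(\ell)$ be the sum of $\sigma_e$ over the coordinates up to $\ell$ that are free for $e$. In the first case let $n_e$ be the first dimension in which $e$ is in conflict, and put $\theta_e=\alpha/\sqrt{n_e}$. Then $W_e(n_e)=Q_e(n_e)$, so Eq.~(\ref{e:contact}) gives
\[
\sum_e\theta_eW_e(n_e)\ge(v-1)\alpha^2 .
\]
For fixed values of the $n_e$, (F1) bounds the mean of the exponential of this sum by
\[
\prod_e(\cosh\theta_e)^{n_e}\le e^{(v-1)\alpha^2/2}.
\]
The probability is thus at most $2^{-c'k(v-1)}$. There are polynomially many choices of the $n_e$, and $c'(v-1)>v$ by Eq.~(\ref{e:x0}). So w.h.p.\ the first case does not occur.

\subsection{Cycles}

In the second case the solver may have brought the ends of $e^*$ together. We show that this is paid for by the edges of $F$.

Call a coordinate \emph{busy} if it is forced for some edge of $F$, and let $b$ be the number of busy coordinates up to $n$. Let $\Pi_e(\ell)=W_e(\ell)-Q_e(\ell)$ be the net push received by $e$. By (F2),
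\begin{equation}\label{e:push}
\sum_{e\in F}\Pi_e(n)\ge b .
\end{equation}

If $\Pi_e(n)\le1$, let $n_e$ be the first dimension in which $e$ is in conflict. Otherwise let $n_e$ be the last such dimension up to $n$, so that at most one later coordinate up to $n$ is forced for $e$. In both cases
\[
W_e(n_e)\ge\alpha\sqrt{n_e}+\max\{\Pi_e(n)-1,0\}.
\]
Let $W_*$ be the sum of $\sigma_{e^*}$ over the coordinates up to $n$ that are not busy. Then $W_*\ge\alpha\sqrt n-b$.

Put $\theta_e=\alpha/\sqrt{n_e}$ and $\theta_*=\alpha/\sqrt n$. We have $\theta_*\le\theta_e$ and $\theta_*\le\sqrt{3/x_0}<1$, on taking $x_0>3$. By Eq.~(\ref{e:push}),
\begin{equation}\label{e:S}
S\equiv\sum_{e\in F}\theta_eW_e(n_e)+\theta_*W_*\ \ge\ v\alpha^2-v .
\end{equation}

Now fix $n$ and the $n_e$. Write $\theta_e(\ell)=\theta_e$ for $\ell\le n_e$, and $\theta_e(\ell)=0$ otherwise. Whether a coordinate is busy is determined by the past. A busy coordinate multiplies the mean of $e^S$ by at most $\prod_e\cosh\theta_e(\ell)$.

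In a coordinate that is not busy, all the $\sigma_e$ are independent and fair. The sign $\sigma_{e^*}$ is their product along the path $P$ in $F$ that joins the ends of $e^*$. The factor is then
\[
\cosh\theta_*\ \prod_{e\in F}\cosh\theta_e(\ell)\ \left[1+\tanh\theta_*\prod_{e\in P}\tanh\theta_e(\ell)\right].
\]
The path contains two distinct edges $e$ and $e'$. The product of the brackets over all coordinates is therefore at most
\[
\exp\big(\theta_*\theta_e\theta_{e'}\min\{n_e,n_{e'}\}\big)\le e^{\theta_*\alpha^2}.
\]
So the mean of $e^S$, on the event that all $n$ coordinates are revealed, is at most $e^{v\alpha^2/2+\theta_*\alpha^2}$. By Markov's inequality, Eq.~(\ref{e:S}) has probability at most
\[
e^v\,2^{-c'k(v-2\theta_*)} .
\]
For $v\ge3$, Eq.~(\ref{e:x0}) makes $c'(v-2\theta_*)-v$ larger than a positive constant. A union bound over the $N^v$ placements, the bounded number of graphs, and the polynomially many choices of $n$ and the $n_e$ excludes the second case. \qed

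\end{document}
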